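\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}

\def\P{\mathbb P}
\def\E{\mathbb E}
\def\Rb{\mathbb R}
\def\R{\mathcal R}
\def\Ex{\overline{\mathcal R}}
\def\F{\mathcal F}
\def\S{\mathcal S}
\def\D{\mathcal D}
\def\W{\mathcal W}
\def\B{\mathcal B}
\def\one{\mathbf 1}
\def\eps{\varepsilon_n}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Non-Crossing Deep Quantile Regression:\\ A Short Proof of the Excess Risk Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the excess risk bound of Tang, Shen, Lin and Huang (2022) for ReLU-penalized non-crossing quantile regression. We keep their estimator, their network width and depth, their rate $n^{-\beta/(d+\beta)}$ and their polynomial prefactor, and we save one logarithm. The approximation error is handled by one conditional instruction, without product networks or an exceptional region. The stochastic error is handled by one exponential moment. The only outside theorem needed is Warren's bound on sign patterns of polynomials. We assume the self-calibration condition that those authors list but leave out of this theorem. It cannot be left out: we show that the bound as printed is false for every smoothness $\beta$ and every dimension $d$. We also deduce a bound on the length of the conformal prediction interval, and show that the faster rate printed for this length is false when $\beta>d$.
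\end{abstract}

{\it Keywords:} Bit extraction; Conformal inference; Deep neural networks; Excess risk; Non-crossing quantile curves

\section{Introduction}

How accurately several conditional quantiles can be learned at once is a basic question in nonparametric regression. Curves fitted separately may cross \citep{he1997,bondell2010}, which is awkward when they serve as the endpoints of a conformal prediction interval \citep{romano2019}. \citet{tang2022} proposed to fit two deep networks jointly, with a rectified linear unit (ReLU) penalty on crossing. Their main result, Theorem 4.2, bounds the expected excess risk for $\beta$-H\"older quantile functions of $d$ variables by a multiple of
\begin{equation}\label{printed}
(s+1)^8d^{2(s+1)}(\log n)^5\,n^{-\beta/(d+\beta)},\qquad s=\lceil\beta\rceil-1 .
\end{equation}
Related bounds for deep quantile regression were obtained by \citet{shen2021}, \citet{padilla2022} and \citet{shen2025}.

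The argument of \citet{tang2022} integrates a Bernstein tail bound over a cover, bounds the cover by the pseudo-dimension, and takes the pseudo-dimension from \citet{bartlett2019}. Its largest component is the approximation theorem of \citet{jiao2023}, which builds on \citet{lu2021}. That construction uses separate subnetworks for step functions, stored coefficients, products and monomials, and it excludes a region around the cell boundaries. Recently, \citet{nagler2026} simplified these modules and obtained optimal uniform approximation with bounded weights, keeping the same modular design. The risk bound needs only approximation in the mean and places no restriction on the weights. We show that one gadget can then replace all of the modules.

Several of our ideas come from earlier work. Storing a table in binary digits is due to \citet{bartlett1998}, and was brought to approximation theory by \citet{yarotsky2018} and \citet{yarotsky2020}. \citet{koiran1997} imitated threshold gates with large weights, and \citet{liang2017} evaluated polynomials from the digits of the input. Our count of networks is the layerwise argument of \citet{bartlett1998,bartlett2019}. Exponential moments on a randomly swapped double sample appear in \citet{catoni2004}, and cancelling the variance against a negative drift is the principle of offset complexities \citep{liang2015}. The variance bound for the check loss is of the type in \citet{steinwart2011}. Lengths of conformalized quantile intervals were studied by \citet{sesia2020}, \citet{yao2025} and \citet{isaev2026}. The last is closest to our length bound, and gives high-probability results for bounded conditional densities.

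Our contributions are as follows.
\begin{itemize}
\item We prove the required approximation bound from scratch, within the prescribed width and depth. The network runs a four-stage program of conditional affine instructions. The program evaluates a Taylor polynomial by translating it, which is linear in the coefficients, so it never multiplies two variables.

\item We bound the stochastic error by one exponential moment, computed given unordered pairs of predictors. No tail integration, localization, chaining or pseudo-dimension is needed. This gives (\ref{printed}), with $(\log n)^4$, under Conditions (C1)--(C4) of \citet{tang2022}.

\item We show that (\ref{printed}) is false under (C1)--(C3) alone, as it was stated, for every $\beta$ and $d$. Under those conditions we prove the square root of the rate.

\item We derive a bound for the length of the conformal interval, and show that the rate in Theorem 4.3 of \citet{tang2022} is false for $\beta>d$.
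\end{itemize}
The whole proof of the excess risk bound is in Appendix A. Appendix B treats the last two items and is not needed for it.

\section{Non-crossing nonparametric quantile regression}

This section recalls the estimator. Let $X\in\Rb^d$ have law $\nu$, let $\E|Y|<\infty$, and let $F(\cdot\mid x)$ be the distribution function of $Y$ given $X=x$. Fix $0<\tau_1<\tau_2<1$. The target is the pair $q=(q_1,q_2)$, where
\[
q_j(x)=\inf\{y:F(y\mid x)\ge\tau_j\}.
\]
Clearly $q_1\le q_2$. As in \citet[Section 2]{tang2022}, we assume throughout that $F(q_j(x)\mid x)=\tau_j$.

\subsection{The ReLU-penalized risk}

Write $\sigma(u)=\max\{u,0\}$ and $\rho_\tau(u)=u\{\tau-\one(u\le0)\}$. For a pair $f=(f_1,f_2)$ and $\lambda\ge0$, put $V_f=\sigma(f_1-f_2)$ and
\[
\R(f)=\E\big[\rho_{\tau_1}\{Y-f_1(X)\}+\rho_{\tau_2}\{Y-f_2(X)\}+\lambda V_f(X)\big].
\]
The excess risk is $\Ex(f)=\R(f)-\R(q)$. Of $n\ge2$ observations, the first $m$ are used for training, where $n/2\le m\le n$. Let $\R_m(f)$ be the average of the same loss over the training data.

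\subsection{ReLU feedforward neural networks}

Set
\[
L=n^{d/\{2(d+\beta)\}},\qquad \eps=n^{-\beta/(d+\beta)}=L^2/n=L^{-2\beta/d}.
\]
The width and depth prescribed by \citet{tang2022} are
\begin{equation}\label{arch}
\W=114(s+1)^2d^{s+1},\qquad \D=21(s+1)^2\lceil L\log_2(8L)\rceil .
\end{equation}
Let $\F$ consist of the functions $\Rb^d\to[-\B,\B]$ computed by ReLU networks with $\D$ hidden layers of $\W$ neurons. Smaller networks are included, by padding with zero weights and identity layers. The number of parameters satisfies $\S\le2\W^2\D$. The estimator is any measurable choice of $\hat f=(\hat f_1,\hat f_2)\in\F^2$ with
\begin{equation}\label{erm}
\R_m(\hat f)\le\inf_{f\in\F^2}\R_m(f)+\B/n .
\end{equation}
This covers exact minimizers and also makes sense when the infimum is not attained.

\section{Non-crossing quantile regression for conformal prediction}\label{sec:conf}

For a miscoverage rate $\alpha\in(0,1/2)$, take $\tau_1=\alpha/2$, $\tau_2=1-\alpha/2$ and $m=\lceil n/2\rceil$. The other $m'=n-m$ observations give the scores $\max\{\hat f_1(X_i)-Y_i,\,Y_i-\hat f_2(X_i)\}$. Let $Q$ be the $k_\alpha$-th smallest score, where $k_\alpha=\lceil(m'+1)(1-\alpha)\rceil$ and $n$ is large enough that $k_\alpha\le m'$. The prediction interval is
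\[
\hat C(x)=[\hat f_1(x)-Q,\ \hat f_2(x)+Q].
\]
For i.i.d.\ data, the score of a new observation is exchangeable with these scores, so $\hat C$ has coverage at least $k_\alpha/(m'+1)\ge1-\alpha$ \citep{romano2019}. \citet{tang2022} compare its length with that of $[q_1,q_2]$ through
\[
\Delta=\E\|\hat f_2-\hat f_1+2Q\|_{L^2(\nu)}-\|q_2-q_1\|_{L^2(\nu)} .
\]

\section{Theoretical properties}

We now state the results. The H\"older class $\mathcal H^\beta([0,1]^d,B_0)$ consists of the functions $h$ with $|\partial^\omega h|\le B_0$ for all multi-indices $|\omega|\le s$, and with $|\partial^\omega h(x)-\partial^\omega h(y)|\le B_0\|x-y\|_2^{\beta-s}$ for $|\omega|=s$. We use the following conditions.
\begin{itemize}
\item[] (C1) The data are independent, each with the law of $(X,Y)$.
\item[] (C2) $X$ takes values in $[0,1]^d$.
\item[] (C3) $q_1,q_2\in\mathcal H^\beta([0,1]^d,B_0)$, where $0<B_0\le\B$.
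\item[] (C4) For some $\kappa,\gamma>0$ and $\nu$-almost all $x$,
\[
|F(q_j(x)+t\mid x)-\tau_j|\ge\kappa|t|\qquad\text{for }|t|\le\gamma,\ j=1,2 .
\]
\end{itemize}
These are the conditions of \citet{tang2022}, who impose $B_0\le\B$ in their Lemma A.3. We need them at two quantile levels only, and we drop their requirement that $\nu$ have a density. The letter $C$ denotes universal constants.

\begin{theorem}[Non-asymptotic excess risk bound]\label{main}
Assume (C1)--(C4), let the width and depth be as in (\ref{arch}), and let $\lambda=\log n$. With $\mu=\kappa\min\{1,\gamma/(2\B)\}$, for all $n\ge2$,
\[
\E\Ex(\hat f)\le C(\B+\mu^{-1})\,(s+1)^8d^{2(s+1)}(\log n)^4\,n^{-\beta/(d+\beta)} .
\]
\end{theorem}

The printed statement has neither the factor $\B+\mu^{-1}$ nor Condition (C4). A scale factor is unavoidable, since multiplying $Y$, $B_0$ and $\B$ by a constant multiplies the excess risk by that constant. The next theorem shows that (C4) cannot be deleted either, even if the constant may depend on the distribution.

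\begin{theorem}[Excess risk without self-calibration]\label{noC4}
Let the width and depth be as in (\ref{arch}) and let $\lambda=\log n$.
\begin{itemize}
\item[(i)] Under (C1)--(C3), $\ \E\Ex(\hat f)\le C\B(s+1)^4d^{s+1}(\log n)^{5/2}\eps^{1/2}$.
\item[(ii)] For all $\beta,d,\tau_1,\tau_2$, there are a fixed distribution satisfying (C1)--(C3), with $X$ uniform and $B_0=\B=1$, and a constant $c>0$ such that, for all large $n$, every estimator (\ref{erm}) has
\[
\E\Ex(\hat f)\ge c\,(\log n)^{-9}\eps^{2/3}.
\]
In particular, (\ref{printed}) fails under (C1)--(C3).
\end{itemize}
\end{theorem}

\begin{remark}
The original argument breaks down in the proof of Lemma A.3 of \citet{tang2022}. The minimizing property of $\hat f$ is applied there to the loss after averaging over $Y$ given $X$, whereas $\hat f$ minimizes the observed loss. Condition (C4) is what controls the difference.
\end{remark}

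Finally, we turn to the interval of Section \ref{sec:conf}.

\begin{theorem}[Prediction accuracy]\label{length}
Let the width and depth be as in (\ref{arch}) and let $\lambda=\log n$.
\begin{itemize}
\item[(i)] Under (C1)--(C4), $\ |\Delta|\le c\,(s+1)^4d^{s+1}(\log n)^2\eps^{1/2}$ for all large $n$, where $c$ depends only on $\B,\kappa,\gamma$.
\item[(ii)] For all $\beta,d,\alpha$, there are a distribution satisfying (C1)--(C4), with $X$ uniform, and a constant $c>0$ such that $\Delta\ge cn^{-1/2}$ for all large $n$.
\end{itemize}
\end{theorem}

Theorem 4.3 of \citet{tang2022} asserts that $\Delta=O\{(\log n)^4\eps\}$. The last display of its proof applies a bound on squared norms to the norms themselves, and part (i) is the bound with the square root restored. Part (ii) refutes the printed rate for $\beta>d$. For $\beta\le d$ we neither prove nor refute that rate.

\section{Concluding remarks}

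We have proved the excess risk bound for ReLU-penalized quantile regression from a count of sign patterns, one exponential moment and one conditional instruction. The construction is short because it uses arbitrarily large weights, which the class $\F$ allows, and asks only for approximation in $L^1(\nu)$. It does not replace the results of \citet{lu2021} or \citet{nagler2026} when uniform approximation is wanted, and it does not apply to classes with bounded weights. We make no claim of minimax optimality. The exact order of $\Delta$ for this estimator remains to be determined.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Appendix: Proofs}

This appendix proves Theorem \ref{main}. Two lemmas treat the approximation error and two treat the stochastic error.

\subsection{Approximation error}

A \emph{program} acts on a vector $w$ of $R$ real registers, which starts as an affine function of the input $x$. A \emph{step} performs, simultaneously for all $j$, the update
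\[
w_j\leftarrow w_j+u_j(w)\,\one\{h_j(w)\ge0\},
\]
where $u_j$ and $h_j$ are affine and may change from step to step. In particular, ``if an affine inequality holds, apply an affine map to $w$'' is one step. The output is an affine function of the final state, clipped to $[-\B,\B]$.

\begin{lemma}\label{program}
Suppose a program has $R$ registers and $T$ steps, with $4R\le\W$ and $2T+1\le\D$. Then there are $f_M\in\F$, $M=1,2,\dots$, such that for each $x$, $f_M(x)$ equals the output of the program for all sufficiently large $M$.
\end{lemma}

\begin{proof}
Replace $u_j\one\{h_j\ge0\}$ by
\[
\sigma\{u_j-M\sigma(-h_j)\}-\sigma\{-u_j-M\sigma(-h_j)\}.
\]
This equals $u_j$ if $h_j\ge0$. It equals $0$ if $h_j<0$ and $M\ge|u_j/h_j|$. The exact run on a given $x$ meets finitely many values $(u_j,h_j)$, so for large $M$ every step of that run is reproduced exactly. Carrying $w_j$ as $\sigma(w_j)-\sigma(-w_j)$, a step takes two hidden layers of at most $4R$ neurons. The clipping $y\mapsto\sigma(y+\B)-\sigma(y-\B)-\B$ takes one more layer.
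\end{proof}

\begin{lemma}\label{approx}
If $h\in\mathcal H^\beta([0,1]^d,B_0)$ and $B_0\le\B$, then for every probability measure $\nu$ on $[0,1]^d$,
\[
\inf_{f\in\F}\|f-h\|_{L^1(\nu)}\le10B_0(s+1)d^{s+1}\eps .
\]
\end{lemma}

\begin{proof}
Put $\ell=(2/d)\log_2L$, so that $2^{-\beta\ell}=\eps$. Let $p$ and $b$ be the integer parts of $\ell$ and $(s+1)\ell$, and let $K=\lceil L\rceil$. The registers are a vector $z$, initially $x$; a counter $k$, initially $0$; and a vector $\theta=(\theta_\omega)_{|\omega|\le s}$ with at most $(s+1)d^s$ entries. We identify $\theta$ with the polynomial
\[
P(y)=\sum_{|\omega|\le s}B_0(2\theta_\omega-1)\,y^\omega/\omega! .
\]

\emph{Stage 1: find the cell.} For $i=1,\dots,d$ and $j=1,\dots,p$: if $z_i\ge2^{-j}$, subtract $2^{-j}$ from $z_i$ and add $2^{(i-1)p+j-1}$ to $k$.

Now $z\in[0,2^{-p}]^d$, and the integer $k<2^{pd}\le K^2$ determines the corner $\xi=x-z$ of a dyadic cell containing $x$. For each cell and each $\omega$, take the word formed by the first $b$ digits of a binary expansion of $\{1+\partial^\omega h(\xi)/B_0\}/2\in[0,1]$, reading $1$ as $0.11\ldots$. Unused values of $k$ get the zero word. For $0\le j<K$, let $\Theta_{j,\omega}\in[0,1)$ have as its finite binary expansion the words of the cells $jK,\dots,jK+K-1$, in this order. The initial value of $\theta$ is $\Theta_0$.

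\emph{Stage 2: find the row.} For $j=1,\dots,K-1$: if $k\ge K$, subtract $K$ from $k$ and set $\theta=\Theta_j$.

Now the word of our cell is preceded in $\theta_\omega$ by exactly $k\le K-1$ other words.

\emph{Stage 3: discard those words.} Repeat the following two steps $(K-1)b$ times. If $k\ge1/b$, subtract $1/b$ from $k$ and double $\theta$. Then subtract $1$ from each $\theta_\omega$ that is at least $1$.

Now $\theta_\omega$ begins with the word of our cell. Hence the current polynomial, which we call $P_\xi$, satisfies $|\partial^\omega P_\xi(0)-\partial^\omega h(\xi)|\le2B_02^{-b}$ for $|\omega|\le s$.

\emph{Stage 4: translate the polynomial.} For $i=1,\dots,d$ and $j=1,\dots,b$: if $z_i\ge2^{-j}$, subtract $2^{-j}$ from $z_i$ and replace $P$ by $P(\cdot+2^{-j}e_i)$, where $e_i$ is the $i$-th unit vector. This replacement is a fixed affine map of $\theta$. Output $P(0)$.

Before clipping, the output is $P_\xi(y)$, where $y\in[0,2^{-p}]^d$ is the total subtracted in Stage 4 and $\|x-\xi-y\|_\infty\le2^{-b}$. Compare $h(x)$ with $h(\xi+y)$, then with the Taylor polynomial at $\xi$, then with $P_\xi(y)$. The Taylor remainder is at most $B_0\|y\|_1^s\|y\|_2^{\beta-s}/s!$, so
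\[
|h(x)-P_\xi(y)|\le B_0\Big\{d\,2^{-b\min(\beta,1)}+d^{s+1}\frac{2^{-\beta p}}{s!}+2(s+1)d^s2^{-b}\Big\}\le10B_0(s+1)d^{s+1}\eps .
\]
Here we used $2^{-b}\le2^{-b\min(\beta,1)}\le2\eps$ and $2^{-\beta p}/s!\le2^{s+1}\eps/s!\le4\eps$. Clipping does not increase the error.

The program has $R\le d+1+(s+1)d^s\le\W/4$ registers. Since $dp\le db\le2(s+1)\log_2L$ and $K-1\le L$, its length is
\[
T=dp+(K-1)(1+2b)+db\le L+8(s+1)L\log_2L,
\]
so $2T+1\le\D$. Lemma \ref{program} and bounded convergence finish the proof.
\end{proof}

\subsection{Stochastic error}

We quote the bound of \citet{warren1968} in the form of \citet[Lemma 1]{bartlett1998}; see also \citet[Theorem 8.3]{anthony1999}. \emph{If $P_1,\dots,P_k$ are real polynomials of degree at most $t\ge1$ in $\S\le k$ variables, then the vector $(\one\{P_i>0\})_{i\le k}$ takes at most $2(2ekt/\S)^{\S}$ values.} Listing each polynomial $\S$ times gives the bound $(4ekt)^{\S}$ for every $k\ge1$.

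\begin{lemma}\label{count}
There is a universal $C\ge1$ such that the following holds with $H=C\W^2\D^2\log n$. Given at most $2n$ points, $\F$ splits into at most $e^H$ classes, such that functions in the same class differ by at most $\B/n$ at each of the points.
\end{lemma}

\begin{proof}
Classify $f$ by the outcomes of the comparisons $f(x_i)>j\B/n$, for integers $|j|\le n$. There are at most $(2n+2)^{2n}$ classes, which suffices if $\W\D\ge n$. Suppose $\W\D<n$. Once we fix which neurons in the first $t-1$ layers are active at each point, the inputs to layer $t$ are polynomials of degree at most $t$ in the $\S$ parameters. Reveal their signs layer by layer, ending with the comparisons at the output. Each of these $\D+1$ rounds involves at most $6n^2$ polynomials of degree at most $n$. Hence there are at most $(24en^3)^{\S(\D+1)}$ classes.
\end{proof}

By (\ref{arch}) and $m\ge n/2$,
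\begin{equation}\label{H}
(2H+1)/m\le C(s+1)^8d^{2(s+1)}(\log n)^3\eps .
\end{equation}
Since $V_q=0$, the loss of $f\in\F^2$ minus the loss of $q$, and its conditional mean given $X=x$, are
\begin{align*}
g_f(x,y)&=\sum_{j=1}^2\int_{q_j(x)}^{f_j(x)}\{\one(y\le t)-\tau_j\}\,dt+\lambda V_f(x),\\
r_f(x)&=\sum_{j=1}^2\int_{q_j(x)}^{f_j(x)}\{F(t\mid x)-\tau_j\}\,dt+\lambda V_f(x).
\end{align*}
Thus $\Ex(f)=\E r_f(X)$. Both expressions are $(1+\lambda)$-Lipschitz in each $f_j(x)$, and every term of $r_f$ is nonnegative. With $G=4(1+\lambda)\B$, Condition (C3) gives
\begin{equation}\label{basic}
|g_f|\le G,\qquad 0\le r_f\le G,\qquad g_f^2\le3\sum_{j=1}^2(f_j-q_j)^2+2G\lambda V_f .
\end{equation}
Write $\hat g=m^{-1}\sum_{i\le m}g_{\hat f}(X_i,Y_i)$. Theorem \ref{main} uses the next lemma only with $a=1/2$ and $v=0$.

\begin{lemma}\label{stoch}
Assume (C1)--(C3). Let $A,v\ge0$ be such that, for $x$ outside a $\nu$-null set, $g_f^2\le Ar_f+v$ for all $f\in\F^2$. If $a\in\Rb$ and $\eta>0$ satisfy $\eta(1+|a|)G\le1$ and $2\eta(a^2G+A)\le1-a$, then
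\[
a\,\E\Ex(\hat f)-\E\hat g\le\frac{2H+1}{m\eta}+2\eta v .
\]
\end{lemma}

\begin{proof}
Let $X_1',\dots,X_m'$ be new independent copies of $X$, and put
\[
U_i(f)=a\,r_f(X_i')-g_f(X_i,Y_i).
\]
The left side equals $m^{-1}\E\sum_iU_i(\hat f)$. Condition on the unordered pairs $\{X_i,X_i'\}$, and write $\E_*$ for the conditional expectation. The triples $(X_i,X_i',Y_i)$ remain independent, a fair coin decides which member of the pair is $X_i$, and $Y_i$ is then drawn from $F(\cdot\mid X_i)$. So for fixed $f$, with $\bar r_i=\{r_f(X_i)+r_f(X_i')\}/2\ge0$,
\[
\E_*U_i(f)=-(1-a)\bar r_i,\qquad \E_*U_i(f)^2\le2(a^2G+A)\bar r_i+2v .
\]
Since $|\eta U_i|\le1$ and $e^u\le1+u+u^2$ for $|u|\le1$, we get $\E_*e^{\eta U_i(f)}\le e^{2\eta^2v}$.

The set of $2m$ predictors is fixed by the conditioning. Lemma \ref{count} therefore gives a fixed set $\mathcal N\subset\F^2$ of at most $e^{2H}$ representatives. Replacing $\hat f$ by its representative changes $\eta\sum_iU_i$ by at most $\eta(1+|a|)G\le1$. By Jensen's inequality,
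\[
\eta\,\E_*\sum_iU_i(\hat f)\le1+\log\sum_{f\in\mathcal N}\prod_i\E_*e^{\eta U_i(f)}\le1+2H+2m\eta^2v. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By (\ref{erm}), the Lipschitz property and Lemma \ref{approx},
\begin{equation}\label{bias}
\E\hat g\le\inf_{f\in\F^2}\Ex(f)+\B/n\le CG(s+1)d^{s+1}\eps .
\end{equation}
By (C4) and monotonicity, $|F(q_j+t\mid x)-\tau_j|\ge\kappa\min\{|t|,\gamma\}\ge\mu|t|$ for $|t|\le2\B$. Hence
\begin{equation}\label{calib}
r_f\ge\frac\mu2\sum_{j=1}^2(f_j-q_j)^2+\lambda V_f,
\end{equation}
and (\ref{basic}) gives $g_f^2\le Ar_f$ with $A=6/\mu+2G$. Lemma \ref{stoch} with $a=1/2$, $v=0$ and $\eta=1/(5A)$ yields
\[
\E\Ex(\hat f)\le2\,\E\hat g+10A(2H+1)/m .
\]
Now insert (\ref{H}), (\ref{bias}) and $G\le A\le C(\B+\mu^{-1})\log n$.
\end{proof}

\section{Additional proofs}

\subsection{Excess risk without self-calibration}

\begin{proof}[Proof of Theorem \ref{noC4}]
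(i) Put $t=\{(2H+1)/m\}^{1/2}$. If $t>1$, then $\Ex(\hat f)\le G\le Gt$. Otherwise Lemma \ref{stoch} applies with $a=1/2$, $A=0$, $v=G^2$ and $\eta=t/(2G)$, and gives $\E\Ex(\hat f)\le2\E\hat g+6Gt$. Conclude by (\ref{H}) and (\ref{bias}), neither of which uses (C4).

(ii) Let $X$ be uniform on $[0,1]^d$. Let $Y\in[-1,1]$ be independent of $X$, with a continuous density that equals $3y^2$ near $0$ and is positive on $(-1,1)\setminus\{0\}$, chosen so that $F(0)=\tau_1$ and $F(1/2)=\tau_2$. All conditional quantiles are constants in $[-1,1]$, and $q=(0,1/2)$. Below, $n$ is large and $c_1,c_2,\dots$ are positive constants independent of $n$. We first show that $\hat f$ fits the noise, and then that this costs excess risk.

Let $\delta=c_0\eps^{1/6}$, with $c_0>0$ to be chosen, and let $\phi(y)=\rho_{\tau_1}(y-\delta)-\rho_{\tau_1}(y)$. Then $|\phi|\le\delta$, $\E\phi(Y)=\delta^4/4$, and $\phi(y)=(1-\tau_1)\delta$ for $y\le0$. Consider the $N=2^{pd}$ cells in the proof of Lemma \ref{approx}. We have $2^{-d}n\eps\le N\le n\eps\le m$. Let $Z_k$ be the sum of $\phi(Y_i)$ over the training points in cell $k$. As a sum of $m$ i.i.d.\ terms, it satisfies
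\[
\E Z_k=\frac{m\delta^4}{4N},\qquad \operatorname{Var}Z_k\ge c_1\frac{m\delta^2}N,\qquad \E(Z_k-\E Z_k)^4\le C\Big(\frac{m\delta^2}N\Big)^2 .
\]
H\"older's inequality gives $\E|Z|\ge(\E Z^2)^{3/2}(\E Z^4)^{-1/2}$. Applying this to $Z=Z_k-\E Z_k$, we obtain
\[
\E\min\{Z_k,0\}\le\E Z_k-\tfrac12\E|Z_k-\E Z_k|\le\frac{m\delta^4}{4N}-c_2\delta\sqrt{m/N},
\]
where $c_1$ and $c_2$ do not depend on $c_0$.

Run Stages 1--3 with the word $10\cdots0$ for the cells with $Z_k<0$ and the zero word for the others. The counter ends at $0$. Replace Stage 4 by one step that adds $\delta$ to the counter if $\theta_0\ge1/2$, and output the counter. By Lemma \ref{program}, some $f_1\in\F$ equals $\delta$ at the training points in cells with $Z_k<0$, and $0$ at the other training points. The pair $(f_1,1/2)$ pays no penalty on the sample. So by (\ref{erm}), for a small enough $c_0$,
\begin{equation}\label{gain}
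\E\hat g\le\frac1m\sum_k\E\min\{Z_k,0\}+\frac1n\le\frac{\delta^4}4-c_22^{-d/2}\delta\,\eps^{1/2}+\frac1n\le-c_3\eps^{2/3}.
\end{equation}

Next, $|F(q_j+t)-\tau_j|\ge c_4|t|^3$ for $|t|\le2$, so $r_f\ge(c_4/4)\sum_j(f_j-q_j)^4+\lambda V_f$. Take
\[
v=\eps^{1/3}(\log n)^{-5},\qquad\eta=\eps^{1/3}(\log n)^4 .
\]
Since $3t^2\le v/2+9t^4/(2v)$ and $G\le1/v$, (\ref{basic}) gives $g_f^2\le Ar_f+v$ with $A=c_5/v$. Let $a=-4\eta A=-4c_5(\log n)^9$. For large $n$ we have $\eta(1+|a|)G\le1$ and $a^2G\le A$, and hence $2\eta(a^2G+A)\le-a$. Lemma \ref{stoch}, (\ref{H}) and (\ref{gain}) now give
\[
c_3\eps^{2/3}-4c_5(\log n)^9\,\E\Ex(\hat f)\le c_6\,\eps^{2/3}/\log n,
\]
which proves the lower bound.
\end{proof}

\subsection{Prediction accuracy}

\begin{proof}[Proof of Theorem \ref{length}]
(i) By the triangle inequality and (\ref{calib}),
\begin{equation}\label{triangle}
|\Delta|\le2\,\E\{\Ex(\hat f)/\mu\}^{1/2}+2\,\E|Q| .
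\end{equation}
Condition on the training data and write $f=\hat f$. For fixed $x$, the function $\psi_j(u)=\int_{q_j}^u\{F(y\mid x)-\tau_j\}\,dy$ is convex. As in (\ref{calib}), $\psi_j(u)\ge\mu(u-q_j)^2/4$ for $|u-q_j|\le4\B$. So if $|t|\le\B$, every subgradient $\zeta$ of $\psi_j$ at $f_j+t$ satisfies
\[
t\zeta\ge\psi_j(f_j+t)-\psi_j(f_j)\ge\mu t^2/8-2\psi_j(f_j),
\]
where we used $(u+t)^2\ge t^2/2-u^2$. Put $\pi_t(x)=\P(Y\le f_2+t\mid x)-\P(Y<f_1-t\mid x)$. Adding the inequality for $j=2$ at $t$ to the one for $j=1$ at $-t$ gives
\[
t\{\pi_t(x)-(1-\alpha)\}\ge\mu t^2/4-2r_f(x).
\]
The distribution function of a score is $\Phi(t)=\E\max\{\pi_t(X),0\}$. Also $\mu\B/4\le\kappa\gamma/8<1-\alpha$, because (C4) forces $\kappa\gamma\le1$. Hence, for $0<t\le\B$,
\[
\min\{\Phi(t)-(1-\alpha),\ (1-\alpha)-\Phi(-t)\}\ge\mu t/4-2\Ex(f)/t .
\]
Let $t_*=4\{\Ex(f)/\mu\}^{1/2}+32/(\mu m')$. Since $0\le k_\alpha/m'-(1-\alpha)\le2/m'$, for $t_*\le t\le\B$ we have $\Phi(-t)+\mu t/16\le k_\alpha/m'\le\Phi(t)-\mu t/16$. For such $t$, Hoeffding's inequality bounds the conditional probability of $|Q|>t$ by $2\exp(-m'\mu^2t^2/128)$. Integrating in $t$ and over the training data,
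\begin{equation}\label{Qsmall}
\E\min\{|Q|,\B\}\le4\,\E\{\Ex(\hat f)/\mu\}^{1/2}+C/(\mu\sqrt{m'}).
\end{equation}

It remains to remove the truncation. The $i$-th score lies in $[-\B,\B+|Y_i|]$. So $|Q|\le\B+Y^*$, where $Y^*$ is the $k_\alpha$-th smallest $|Y_i|$ in the calibration set. For $y\ge\B+\gamma$, (C4) gives $\P(|Y|>y)\le\alpha-2\kappa\gamma$, whereas $Y^*>y$ requires at least $\alpha m'-1$ of the $|Y_i|$ to exceed $y$. For $m'\ge1/(\kappa\gamma)$, Chebyshev's inequality gives $\P(Y^*>y)\le\P(|Y|>y)/(\kappa^2\gamma^2m')$. Therefore
\[
\E|Q|\le\E\min\{|Q|,2\B+\gamma\}+\E\sigma(Y^*-\B-\gamma)\le\Big(2+\frac\gamma\B\Big)\E\min\{|Q|,\B\}+\frac{\E|Y|}{\kappa^2\gamma^2m'} .
\]
The last term is at most $n^{-1/2}\le\eps^{1/2}$ for large $n$. The claim follows from (\ref{triangle}), (\ref{Qsmall}), Jensen's inequality and Theorem \ref{main}.

(ii) Let $X$ be uniform and let $Y$ be independent of $X$. Give $Y$ the density $p_0=(1-\alpha)/2$ on $[-1,1]$ and $(p_0/2)\exp\{-p_0(|y|-1)/\alpha\}$ elsewhere. Then $q=(-1,1)$, and (C1)--(C4) hold with $B_0=1\le\B$. An interval of length $w$ has probability at most $p_0w$, and also at most $p_0+p_0w/2$. Given all the data, let $\bar w$ be the mean length of $\hat C(X)$, and let $Z=\Phi(Q)-(1-\alpha)$ be its excess coverage. Averaging the two bounds over $X$ gives
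\[
p_0(\bar w-2)\ge\max\{Z,2Z\}=Z+\sigma(Z).
\]
Since $\bar w\le\|\hat f_2-\hat f_1+2Q\|_{L^2(\nu)}$, we get $p_0\Delta\ge\E Z+\E\sigma(Z)$. Here $\Phi$ is continuous, so $\Phi(Q)$ is distributed as the $k_\alpha$-th smallest of $m'$ independent uniform variables on $[0,1]$. Thus $\E Z=k_\alpha/(m'+1)-(1-\alpha)\ge0$, and $\sqrt{m'}Z$ converges in law to $N\{0,\alpha(1-\alpha)\}$. It follows that $\liminf\sqrt{m'}\,\E\sigma(Z)>0$.
\end{proof}

\end{document}
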